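# A Short Proof of the Convergence Order 4/5 Away from the Center in Transmetric Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hovda (2016, Theorem 4.3) studies a density estimator with one transmetric and a uniform kernel. When the density is constant on the level sets of the transmetric, and the bias in a fixed central region is left out, the convergence order is 4/5 in every dimension. We give a short, self-contained proof under a square integrability condition on the first two radial derivatives. With enclosed volume as the coordinate, the estimator counts observations in an interval of constant length, and one univariate Taylor formula gives the bias. The argument also corrects the published bias constant. With this correction, the published formulas for the optimal bandwidth and the optimal asymptotic error hold unchanged whenever the constant is positive.

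**Keywords:** kernel density estimation, transmetrics, level sets, integrated squared bias, convergence order

## 1. Introduction

For independent observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^m$, the kernel estimator with bandwidth matrix $\mathbf H$ has the form

$$
n^{-1}|\mathbf H|^{-1/2}\sum_{i=1}^n K\big(\mathbf H^{-1/2}(x-X_i)\big). \tag{1}
$$

Its univariate theory goes back to Rosenblatt (1956) and Parzen (1962), and its multivariate theory to Cacoullos (1966) and Epanechnikov (1969). For a second order kernel and a smooth density, the mean integrated squared error (MISE) has convergence order $4/(4+m)$.

Hovda (2014) replaced the argument of $K$ by a distance that vanishes along prescribed level sets. Hovda (2016) placed this construction in the framework of *transmetrics*. The main result there, Theorem 4.3, concerns one transmetric, the uniform kernel and a density with the prescribed level sets. It states that the integrated squared bias outside a central region is asymptotically $A|\mathbf H|^2$, and it deduces the optimal bandwidth and the order 4/5.

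The only derivation we know is the original one. It passes through an integration theorem for transmetrics, general expansions of the variance and the mean, piecewise formulas for two kernel moments, and approximations of an implicitly defined radius and of those moments. The remainders are not estimated. Here this chain is replaced by one observation: in the volume coordinate, the smoothing window is an interval of constant length whose midpoint is slightly displaced. The variance is then that of a binomial count, and the bias is that of a moving average.

Our statement differs from the published one in two respects. We specify the smoothness that the original expansion uses implicitly, and **we correct the value of $A$**. The printed value is not the true asymptotic constant, as Proposition 3.1 shows.

The ingredients have precedents. Stute and Werner (1991) and Liebscher (2005) estimate elliptical densities by smoothing a radial variable, and Liebscher's transformation behaves like the enclosed volume near the center. Ryan and Derumigny (2024) expand the pointwise error of Liebscher's estimator. Xu and Samworth (2019) obtain the rate $n^{-4/5}$, in squared Hellinger loss, for log-concave densities with known homothetic level sets. These works concern other estimators. The pointwise effect of a displaced window appears in the *shifted balloon estimators* of Hoffmann and Jones (2015). Our treatment of the Taylor remainder, by Minkowski's inequality and continuity of translations, is the standard univariate one (Tsybakov, 2009, Section 1.2 and Appendix). No theorem on density estimation from any of these sources is assumed.

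Section 2 defines the estimator. Section 3 states the results and compares them with the published theorem. Section 4 contains the proofs, and Section 5 concludes. The main notation is collected in Table 1.

Table 1. Main symbols

| Symbol | Meaning |
|---|---|
| $V$ | Volume of the generalized unit ball |
| $R=12^{-m/2}$ | Height of the uniform kernel, equal to Hovda's $R(K_1)$ |
| $\rho$, $u$ | Radius function and its value |
| $\tau=V\rho^m$, $t=Vu^m$ | Enclosed volume and its value |
| $f_1$, $g$ | The density as a function of $u$ and of $t$ |
| $w$ | Volume of the smoothing window |
| $\delta$ | Displacement of the window, in units of $w$ |

## 2. Definition of the Estimator

Fix positive numbers $p_1,\dots,p_m$ with harmonic mean $\tilde p$. For a center $c\in\mathbb R^m$, put

$$
\begin{aligned}
d_s(z,c)&=\Big(\sum_{i=1}^m|z_i-c_i|^{p_i}\Big)^{1/\tilde p},\\
d_p(z,z')&=|d_s(z,c)-d_s(z',c)|,\\
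d_t(z,z')&=\tfrac12\,\big(\operatorname{vol}\{y: d_p(z,y)\le d_p(z,z')\}\big)^{1/m}.
\end{aligned} \tag{2}
$$

The function $d_t$ is Hovda's transmetric, normalized so that its unit ball has volume $2^m$. We write $V=\operatorname{vol}\{z:d_s(z,c)\le1\}$.

**Definition 2.1.** Let $K$ equal $R=12^{-m/2}$ on $[0,\sqrt3]$ and zero elsewhere. For positive definite $\mathbf H$, the transmetric density estimator is

$$
\hat f(x)=n^{-1}|\mathbf H|^{-1/2}\sum_{i=1}^nK\big(d_t(\mathbf H^{-1/2}x,\mathbf H^{-1/2}X_i)\big). \tag{3}
$$

As in Hovda's theorem, the density is assumed to be *associated* with the estimator:

$$
f(x)=f_1(\rho(x)),\qquad \rho(x)=|\mathbf H|^{1/(2m)}\,d_s(\mathbf H^{-1/2}x,c), \tag{4}
$$

where the profile $f_1$ stays fixed as $|\mathbf H|\to0$. For example, the choices $\mathbf H^{1/2}=\operatorname{diag}(h^{\tilde p/p_1},\dots,h^{\tilde p/p_m})$ and $c=\mathbf H^{-1/2}x_0$ give $\rho(x)=d_s(x,x_0)$ for every $h>0$.

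## 3. Bias, Variance and Mean Integrated Squared Error

Choose $L\in(0,1)$ and let $u_1>0$ satisfy

$$
mV\int_0^{u_1}u^{m-1}f_1(u)\,du=L. \tag{5}
$$

Hovda's criterion omits the bias on $\{\rho\le u_1\}$, a set of probability $L$, and retains all of the variance. Its exact form is $\mathrm{MISE}_L=\mathrm{ISB}_L+\mathrm{IV}$, where

$$
\mathrm{ISB}_L=\int_{\{\rho>u_1\}}\big(E\hat f(x)-f(x)\big)^2dx,\qquad \mathrm{IV}=\int_{\mathbb R^m}\operatorname{Var}\hat f(x)\,dx. \tag{6}
$$

### 3.1 Asymptotic Results

The following lemma contains all the geometry that is needed.

**Lemma 3.1.** *Put $\tau=V\rho^m$ and $w=|\mathbf H|^{1/2}/R$. The map $\tau$ carries Lebesgue measure on $\mathbb R^m$ to Lebesgue measure on $[0,\infty)$. Each $t\ge0$ lies in an interval $I(t)$ of length $w$ such that*

$$
\hat f(x)=\frac{\#\{i:\tau(X_i)\in I(t)\}}{nw}\qquad\text{when }\tau(x)=t. \tag{7}
$$

*Write the midpoint of $I(t)$ as $t+w\delta$. If $t\ge w$, then*

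$$
0\le\delta=\frac{m-1}{8m}\,\frac wt+O\Big(\frac{w^3}{t^3}\Big), \tag{8}
$$

*with an implied constant that depends only on $m$.*

**Theorem 3.1** (Theorem 4.3 of Hovda (2016), with corrected constant). *Let $m\ge1$ and assume (4). Suppose that, for some $u_0\in(0,u_1)$, the profile $f_1$ has a locally absolutely continuous derivative on $(u_0,\infty)$ and*

$$
\int_{u_0}^\infty u^{3-3m}\Big(f_1''(u)^2+\frac{f_1'(u)^2}{u^2}\Big)du<\infty. \tag{9}
$$

*Then, as $|\mathbf H|\to0$ and uniformly in $n$,*

$$
\mathrm{ISB}_L=|\mathbf H|^2\big(A+o(1)\big),\qquad \mathrm{IV}=\frac{R+o(1)}{n|\mathbf H|^{1/2}}, \tag{10}
$$

*where*

$$
A=\frac{12^{2m}}{576\,m^3V^3}\int_{u_1}^\infty u^{3-3m}\Big(f_1''(u)+\frac{2(m-1)}{u}f_1'(u)\Big)^2du. \tag{11}
$$

*If $A>0$, the value of $|\mathbf H|^{1/2}$ that minimizes $\mathrm{AMISE}=A|\mathbf H|^2+Rn^{-1}|\mathbf H|^{-1/2}$, and the minimum, are*

$$
\begin{aligned}
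H_{\mathrm{AMISE}}&=4^{-1/5}A^{-1/5}R^{1/5}n^{-1/5},\\
\mathrm{AMISE}_{\mathrm{opt}}&=5\cdot4^{-4/5}A^{1/5}R^{4/5}n^{-4/5}.
\end{aligned} \tag{12}
$$

*This bandwidth gives $\mathrm{MISE}_L\sim\mathrm{AMISE}_{\mathrm{opt}}$ as $n\to\infty$, and no sequence with $|\mathbf H|\to0$ does asymptotically better.*

The generalized normal profiles $f_1(u)\propto\exp(-u^{\tilde p})$ satisfy (9) for every $u_0>0$. No smoothness is required at the center.

The case $A=0$ is exceptional. It means that $u^{2m-2}f_1'(u)$ is constant beyond $u_1$. Since the tail has finite positive mass, this forces $m\ge4$ and $f_1(u)\propto u^{3-2m}$ there. Even then, (10) gives $\mathrm{MISE}_L=O(n^{-4/5})$ for $|\mathbf H|^{1/2}=n^{-1/5}$.

### 3.2 Comparison with the Published Statement

The estimator, the model, the cutoff (5) and the formulas (12) are those of Hovda (2016). That paper lists no regularity conditions. Condition (9) asks that the two terms in its bias expansion be square integrable, starting slightly before $u_1$.

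The published restriction $|\mathbf H|^{1/(2m)}\le(u_1/\sqrt3)(V/2^m)^{1/m}$ is the inequality $w\le Vu_1^m$. It holds eventually as $|\mathbf H|\to0$. If $u_0\le2^{-1/m}u_1$, the error bound (15) below is valid throughout this range.

The constant printed in place of (11) is

$$
A_{2016}=\frac{(m-1)^2\,3^{2m}\,2^{4m-6}}{m^2(m+1)^2V^3}\int_{u_1}^\infty u^{1-3m}f_1'(u)^2\,du. \tag{13}
$$

To locate the difference, let $\varepsilon$ be the radial half-width of the window, so that $w\sim2mVu^{m-1}\varepsilon$. By (16) below, the leading bias is

$$
\frac{m-1}{3}\,\frac{\varepsilon^2f_1'(u)}{u}+\frac16\,\varepsilon^2f_1''(u).
$$

The published calculation departs from this in three places.

1. It discards the second term, which has the same order as the first.
2. Its equation (16) has $m(m-1)/(2(m+1))$ in place of $(m-1)/3$.
3. Its equation (22) lacks the factor $m$ in the volume element $mVu^{m-1}du$.

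Making these three changes in (11) yields exactly (13). The next proposition shows that no numerical factor repairs (13), and that the theorem cannot be extended to the full MISE. It is not used in the proof of Theorem 3.1.

**Proposition 3.1.** *Let $m\ge2$.*

*(a) If $f_1(u)=Cu^{-k}$ on $(u_0,\infty)$, with $C>0$ and $k>m$, then*

$$
\frac{A}{A_{2016}}=\frac{(m+1)^2(k+3-2m)^2}{9m(m-1)^2}.
$$

*(b) Let $f$ be standard normal, all $p_i=2$, $c=0$ and $\mathbf H=h^2\mathbf I$. There is a $\kappa>0$ such that the full MISE is at least $\kappa\,n^{-(m+4)/(2m+4)}$ for all $n$ and all sufficiently small $h$. Here $(m+4)/(2m+4)<4/5$.*

## 4. Proofs

### Proof of Lemma 3.1

The substitution $z_i-c_i=u^{\tilde p/p_i}\zeta_i$ has Jacobian $u^m$, so $\operatorname{vol}\{z:d_s(z,c)\le u\}=Vu^m$. By (4), also $\operatorname{vol}\{\rho\le u\}=Vu^m$. Thus $\operatorname{vol}\{\tau\le t\}=t$ for all $t\ge0$, which is the first claim.

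Let $u=\rho(x)$ and $t=Vu^m$. The shell $\{y:|\rho(y)-u|\le\varepsilon\}$ is the inverse image under $\tau$ of

$$
\big[\,V(u-\varepsilon)_+^m,\;V(u+\varepsilon)^m\,\big].
$$

Its volume is the length of this interval, which increases strictly and continuously from $0$ to $\infty$ with $\varepsilon$. Choose $\varepsilon$ so that the length is $w$, and call the interval $I(t)$. By (2), the $i$th term of (3) is nonzero exactly when the shell of half-width $|\rho(X_i)-u|$ has volume at most $|\mathbf H|^{1/2}(2\sqrt3)^m=w$. This is the event $\tau(X_i)\in I(t)$, and (7) follows.

Now let $t\ge w$. Then $\eta=\varepsilon/u<1$, because half-width $u$ would give volume $2^mt>w$. The endpoints of $I(t)$ are therefore $t(1\pm\eta)^m$, and the binomial theorem gives

$$
\begin{aligned}
w/t&=(1+\eta)^m-(1-\eta)^m=2m\eta+O(\eta^3),\\
2\delta w/t&=(1+\eta)^m+(1-\eta)^m-2=m(m-1)\eta^2+O(\eta^4).
\end{aligned}
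$$

Both remainders are nonnegative, so $\eta\le w/(2mt)$ and $\delta\ge0$. Dividing the second line by the first gives $\delta=(m-1)\eta/4+O(\eta^3)$. The first line then yields (8). ∎

### Proof of Theorem 3.1

Define $g(Vu^m)=f_1(u)$, with $g=0$ on the negative axis, and put $t_0=Vu_0^m$ and $t_1=Vu_1^m$. By Lemma 3.1, each $\tau(X_i)$ has density $g$, and the integrals in (6) become integrals with respect to $dt$. By (7), the mean of $\hat f(x)$ at $\tau(x)=t$ is

$$
\mu(t)=\frac1w\int_{I(t)}g=\int_{\delta-1/2}^{\delta+1/2}g(t+ws)\,ds. \tag{14}
$$

The range of $s$ lies in $[-1,1]$, since $t\in I(t)$. We use the continuity of translations: for $F\in L^j(\mathbb R)$ and $j=1,2$,

$$
\omega_j(F,w):=\sup_{|a|\le w}\|F(\cdot+a)-F\|_{L^j(\mathbb R)}\to0\qquad\text{as }w\to0.
$$

*Variance.* The count in (7) is binomial with success probability $w\mu(t)$. Hence

$$
nw\,\mathrm{IV}=\int_0^\infty\mu(t)\big(1-w\mu(t)\big)\,dt.
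$$

By (14), $|\mu(t)-g(t)|\le\int_{-1}^1|g(t+ws)-g(t)|\,ds$, so $\int_0^\infty|\mu-g|\le2\omega_1(g,w)\to0$. Also $w\mu(t)=\int_{I(t)}g\to0$ uniformly in $t$, because $g$ is integrable. Thus $nw\,\mathrm{IV}\to1$, which is the second part of (10).

*Bias.* With $t=Vu^m$, the chain rule gives

$$
\frac{g'(t)}{mt}=\frac{f_1'(u)/u}{(mVu^{m-1})^2},\qquad g''(t)=\frac{f_1''(u)-(m-1)f_1'(u)/u}{(mVu^{m-1})^2}.
$$

Since $dt=mVu^{m-1}du$, condition (9) says that $g'/t$ and $g''$ belong to $L^2(t_0,\infty)$. Let $G$ equal $g''$ on $(t_0,\infty)$ and zero elsewhere, and let $\|\cdot\|$ denote the norm of $L^2(t_1,\infty)$.

Take $w\le\min\{t_1,2(t_1-t_0)\}$ and $t>t_1$. Then (8) applies, and $I(t)\subset(t_0,\infty)$. Insert Taylor's formula

$$
g(t+ws)=g(t)+ws\,g'(t)+\tfrac12w^2s^2g''(t)+w^2s^2\int_0^1(1-v)\big[G(t+vws)-G(t)\big]dv
$$

into (14). The integrals of $s$ and $s^2$ are $\delta$ and $\delta^2+1/12$, so

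$$
\frac{\mu(t)-g(t)}{w^2}=\frac\delta w\,g'(t)+\Big(\frac1{24}+\frac{\delta^2}2\Big)g''(t)+r(t),
$$

where $|r(t)|\le\int_{-1}^1\int_0^1|G(t+vws)-G(t)|\,dv\,ds$. Minkowski's integral inequality gives $\|r\|\le2\omega_2(G,w)$. Using (8), we obtain

$$
\Big\|\frac{\mu-g}{w^2}-b\Big\|\le C_m\frac{w^2}{t_1^2}\big(\|g'/t\|+\|g''\|\big)+2\omega_2(G,w), \tag{15}
$$

where $C_m$ depends only on $m$ and

$$
b(t)=\frac{m-1}{8m}\,\frac{g'(t)}t+\frac{g''(t)}{24}=\frac{f_1''(u)+2(m-1)f_1'(u)/u}{24\,(mVu^{m-1})^2}. \tag{16}
$$

The right side of (15) tends to zero, so $\mathrm{ISB}_L=\|\mu-g\|^2=w^4\big(\|b\|^2+o(1)\big)$. Since $w^4=12^{2m}|\mathbf H|^2$ and $12^{2m}\|b\|^2=A$, this is the first part of (10). Neither $o(1)$ term depends on $n$.

*Optimization.* If $A>0$, then (10) gives $\mathrm{MISE}_L=(1+o(1))\,\mathrm{AMISE}$ uniformly in $n$. With $y=|\mathbf H|^{1/2}$, the strictly convex function $Ay^4+R/(ny)$ is minimized at $y^5=R/(4An)$, where it equals $5Ay^4$. This proves (12) and the final assertion. ∎

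### Proof of Proposition 3.1

(a) Condition (9) holds, and $f_1''+2(m-1)f_1'/u=(2m-3-k)f_1'/u$. Substitute this into (11) and divide by (13).

(b) For $t\le2^{-m}w$ we have $\varepsilon\ge u$, so $I(t)=[0,w]$ and $\mu(t)$ does not depend on $t$. Here $g(t)=g(0)\exp\big(-\tfrac12(t/V)^{2/m}\big)$. As $w\to0$, the functions $s\mapsto w^{-2/m}\big(g(0)-g(ws)\big)$ therefore converge uniformly on $[0,2^{-m}]$ to a positive multiple of $s^{2/m}$. This limit has positive $L^2$ distance from the constant functions. Hence, for some $\kappa_1>0$ and all small $w$,

$$
\int_0^{2^{-m}w}(\mu-g)^2\,dt\ge\kappa_1w^{1+4/m}.
$$

Together with (10), this gives $\mathrm{MISE}\ge\kappa_1w^{1+4/m}+1/(2nw)$ for all small $w$. The first term gives the stated bound when $w\ge n^{-m/(2m+4)}$, and the second gives it otherwise. ∎

## 5. Conclusion

In the volume coordinate, the estimator with one transmetric and a uniform kernel is a univariate moving window count. The dimension affects the window only through a displacement of its midpoint, which is of order $w^2$ away from the center and so matches the usual curvature bias. For associated densities satisfying (9), this gives the order 4/5 for Hovda's criterion in every dimension, with the bias constant (11). For $m\ge2$, the normal distribution shows that the central bias must be excluded for this order to hold.

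## References

Cacoullos, T. (1966). Estimation of a multivariate density. *Annals of the Institute of Statistical Mathematics*, 18, 179–189.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory of Probability and its Applications*, 14, 153–158.

Hoffmann, T., & Jones, N. S. (2015). Unified treatment of the asymptotics of asymmetric kernel density estimators. arXiv:1512.03188.

Hovda, S. (2014). Using pseudometrics in kernel density estimation. *Journal of Nonparametric Statistics*, 26, 669–696.

Hovda, S. (2016). Transmetric density estimation. *International Journal of Statistics and Probability*, 5(2). doi:10.5539/ijsp.v5n2p35.

Liebscher, E. (2005). A semiparametric density estimator based on elliptical distributions. *Journal of Multivariate Analysis*, 92, 205–225.

Parzen, E. (1962). On estimation of a probability density function and mode. *The Annals of Mathematical Statistics*, 33, 1065–1076.

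Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *The Annals of Mathematical Statistics*, 27, 832–837.

Ryan, V., & Derumigny, A. (2024). On the choice of the two tuning parameters for nonparametric estimation of an elliptical distribution generator. arXiv:2408.17087.

Stute, W., & Werner, U. (1991). Nonparametric estimation of elliptically contoured densities. In *Nonparametric Functional Estimation and Related Topics* (pp. 173–190). Kluwer.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, M., & Samworth, R. J. (2019). High-dimensional nonparametric density estimation via symmetry and shape constraints. arXiv:1903.06092.
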